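\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\vx}{\vec x}
\newcommand{\vy}{\vec y}
\newcommand{\ve}{\vec e}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\adj}{\operatorname{adj}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Summation and optimal control for systems with delay]
{Summation method and optimal null control for linear autonomous systems with finite delay}
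\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

We study the control system
\begin{equation}\label{eq:sys}
\frac{d}{dt}Kx_t=Lx_t+bu(t),\quad t>0,
\end{equation}
with the initial conditions
\begin{equation}\label{eq:init}
x(t)=\phi(t),\ t\in(-1,0);\qquad Kx_t|_{t=0}=\xi .
\end{equation}
Here $x(t)\in\CC^N$, $x_t(\theta)=x(t+\theta)$, $b$ is a constant matrix with $N$ rows, and
$$
K\phi=\phi(0)-\int_{[-1,0]}d\kappa(\theta)\,\phi(\theta),\qquad
L\phi=\int_{[-1,0]}d\eta(\theta)\,\phi(\theta),
$$
where $\kappa$ and $\eta$ are arbitrary finite $N\times N$ matrix measures with $\kappa(\{0\})=0$. The system is {\em retarded} if $\kappa=0$ and {\em neutral} otherwise. The initial state $\vx=(\xi,\phi)$ belongs to one of the spaces
$$
\cM_p=\CC^N\times L^p(-1,0;\CC^N),\ 1\le p<\infty;\qquad
\cM_\infty=\{(K\phi,\phi):\ \phi\in C([-1,0];\CC^N)\}.
$$

A state $\vx\in\cM_2$ is {\em steerable in time $T$} if some $u\in L^2(0,T)$ brings it to the zero state at the moment $T$. The {\em optimal control} is then the solution of the problem
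\begin{equation}\label{eq:opt}
\|u\|_{L^2(0,T)}\to\min,\qquad u\ \text{steers}\ \vx\ \text{to zero in time}\ T.
\end{equation}
We want to recover both $\vx$ and its optimal control from the expansion of $\vx$ in the root vectors (eigenvectors and generalized eigenvectors) of the homogeneous system.

This approach goes back to Banks and Manitius \cite{BM}. Conditions for ordinary convergence of such expansions can be found in \cite{BM} and \cite{VL95}. In general they diverge in the norm of the state space. Belov and Lyubarskii \cite{BL} constructed summation methods for scalar nonharmonic Fourier series under the Muckenhoupt condition. The work closest to ours is that of Barkhayev and Lyubarskii \cite{BaL}. For the scalar equation
\begin{equation}\label{eq:BaL}
\dot x(t)=x(t-1)+\int_{-1}^0x(t+\theta)q(\theta)\,d\theta+u(t),\qquad q\in L^2(-1,0),
\end{equation}
with simple spectrum they found a summation method which converges in $\cM_2$ and yields the optimal control for $T>1$. They gave no rate of convergence, and they expected the procedure to extend to more general equations. For point delays the optimal control can also be found from a Volterra equation \cite{Ba}.

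We prove the following for every system \eqref{eq:sys}.

\begin{itemize}
\item A summation method with elementary rational weights converges, in each $\cM_p$, $1\le p\le\infty$, at every point of the closed span of the root vectors. The error is bounded by a modulus of continuity (Theorem \ref{th:sum}). Thus completeness of the root vectors is necessary and sufficient for summability on the whole space.

\item If $T>N$, the same method gives the optimal control of every steerable state (Theorem \ref{th:control}). Neither completeness nor controllability of the system is assumed. For $1<T<N$ this statement is false in general.

\item If the spectrum is infinite, we find the exact order in $\cM_2$ of approximation by root vectors with eigenvalues in a disc of radius $R$. The states approximated are those of the closed span which lie in the domain of the generator, and the order is attained by a summation method (Theorem \ref{th:rate}). For \eqref{eq:BaL} the order is $(\log R)/R$.
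\end{itemize}

The weights have two parameters, which are chosen according to the spectrum. In Section \ref{s:model} we give a scalar equation with a smooth kernel and complete root vectors for which the weights of \cite{BaL} fail with every choice of parameters allowed there.

The proof in \cite{BaL} rests on explicit formulas for the biorthogonal system and on two-sided estimates of the characteristic function. Such estimates are not available in our setting. We keep from \cite{BL,BaL} the idea of a multiplier which is analytic in a half-plane and small on a large contour, but we use it in a scalar interpolation problem in the Hardy space. After a small correction the multiplier vanishes on the discarded part of the spectrum. The finite spectral sum then becomes an average of the semigroup, and such an average can be estimated in any norm in which the semigroup is strongly continuous. One of these norms measures the optimal control.

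We write $f\lesssim g$ if $f\le Cg$ with $C$ depending only on the system, $p$, $T$ and the number $\gamma$ fixed below.

\section{The homogeneous system}

For $x\in L^p_{loc}$ the expressions $Kx_t$ and $Lx_t$ are convolutions with measures, defined for almost all $t$. A solution of \eqref{eq:sys}, \eqref{eq:init} is a function which equals $\phi$ on $(-1,0)$ and satisfies
\begin{equation}\label{eq:int}
Kx_t=\xi(t):=\xi+\int_0^t\bigl(Lx_s+bu(s)\bigr)ds\quad\text{for a.e. }t>0 .
\end{equation}
Its state at the moment $t$ is $(\xi(t),x_t)$. Fix $\gamma\ge1$ such that
\begin{equation}\label{eq:gamma}
\int e^{\gamma\theta}d|\kappa|(\theta)+\frac1\gamma\int e^{\gamma\theta}d|\eta|(\theta)\le\frac12 .
\end{equation}
Then \eqref{eq:int} is a fixed point equation for a contraction in the norm $\|e^{-\gamma t}x\|_{L^p(0,\infty)}$. So the solution exists and is unique, and for $u=0$
\begin{equation}\label{eq:traj}
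\|e^{-\gamma t}x\|_{L^p(-1,\infty)}\lesssim\|\vx\|.
\end{equation}

We use the following standard facts, see \cite{BHS,HVL,KVL}. The states of the homogeneous system form a strongly continuous semigroup $e^{At}$ in $\cM_p$. Its generator acts by $A(K\phi,\phi)=(L\phi,\phi')$. The domain $\cD_A$ is given by $\phi\in W^{1,p}$ if $p<\infty$, and by $\phi\in C^1$, $K\phi'=L\phi$ if $p=\infty$. The resolvent of $A$ is compact, and the spectrum is the zero set of
$$
D(z)=\det\Delta(z),\qquad
\Delta(z)=zI-z\int e^{z\theta}d\kappa(\theta)-\int e^{z\theta}d\eta(\theta).
$$
The dimension of each root subspace equals the multiplicity of the zero. The root vectors do not depend on $p$. By \eqref{eq:gamma},
\begin{equation}\label{eq:Dlow}
|D(z)|\ge(|z|/2)^N,\qquad \Re z\ge\gamma .
\end{equation}

It is convenient to move the spectrum to the half-plane $\Pi=\{\Re\zeta>0\}$. Put $\omega=\gamma+1$ and $G=\omega-A$. By \eqref{eq:int} and \eqref{eq:traj} there is $M\ge 1$ such that
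\begin{equation}\label{eq:M}
\|e^{-Gt}\|\le Me^{-t},\qquad t\ge0 .
\end{equation}
Let $\Sigma=\{\mu:\ D(\omega-\mu)=0\}$ be the spectrum of $G$. For $\mu\in\Sigma$ let $P_\mu$ be the Riesz projection, $k_\mu$ its rank, and $a_\mu=\Re\mu>1$. Each state has the formal expansion
\begin{equation}\label{eq:series}
\vx\sim\sum_{\mu\in\Sigma}P_\mu\vx .
\end{equation}
We denote by $\cE_p$ the closed span of the root vectors in $\cM_p$. For retarded systems, Verduyn Lunel \cite{VL86} proved that the root vectors are complete if and only if $D$ has exponential type $N$.

Our estimates are expressed through the quantities
$$
\sigma(r)=\sum_{\mu\in\Sigma}\frac{k_\mu a_\mu}{r^2+|\mu|^2},\qquad
\delta(r)=\sum_{|\mu|\ge r}\frac{k_\mu a_\mu}{|\mu|^2}\le2\sigma(r),\qquad r\ge2 .
$$

\begin{proposition}\label{p:zeros}
{\rm(i)} $\sum k_\mu a_\mu|\mu|^{-2}<\infty$. Hence $\sigma(r)\to0$ as $r\to\infty$.

{\rm(ii)} If $\Sigma$ is infinite, then $r^{-1}\sum_{|\mu|<r}k_\mu$ has a finite positive limit, and
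\begin{equation}\label{eq:tail}
\delta(r)\ge\sum_{|\mu|\ge r}k_\mu|\mu|^{-2}\gtrsim1/r .
\end{equation}
If in addition $\kappa=0$, then $a_\mu\gtrsim\log(2+|\mu|)$ and $\delta(r)\gtrsim(\log r)/r$.

{\rm(iii)} If $\kappa$ and $\eta$ have finite supports, or if $\kappa=0$ and $\det\eta(\{-1\})\ne0$, then $\sigma(r)\lesssim(\log r)/r$.
\end{proposition}

\begin{proof}
The function $e^{-N\zeta}(1+\zeta)^{-N}D(\omega-\zeta)$ is bounded in $\Pi$ and is not identically zero. So (i) is the Blaschke condition for its zeros.

The function $D$ has exponential type and polynomial growth on $i\R$. By the Cartwright--Levinson theorem \cite{Levin}, $r^{-1}\sum_{|\mu|<r}k_\mu\to\ell/\pi$, where $\ell$ is the length of the indicator diagram. If $\ell=0$, then $D$ is a polynomial times an exponential, and $\Sigma$ is finite. This gives \eqref{eq:tail}. If $\kappa=0$, then $\det\Delta(\omega-\mu)=0$ implies $|\omega-\mu|\lesssim e^{a_\mu}$, which gives the rest of (ii).

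For (iii) let $z\to\infty$ in the region $\Re z<-C\log|z|$, with $C$ large. In the first case $D$ is a finite sum of polynomials times exponentials, and the term with the largest delay dominates. In the second case $e^z\Delta(z)\to-\eta(\{-1\})$. In both cases the region contains finitely many zeros, so $a_\mu\lesssim\log(2+|\mu|)$. It remains to use $\sum_{|\mu|<r}k_\mu\lesssim r$.
\end{proof}

Denote by $\Delta(\partial)$, $\adj\Delta(\partial)$ and $D(\partial)$ the convolutions with the distributions whose Laplace transforms are $\Delta$, its adjugate matrix, and $D$. These distributions are supported in $[0,1]$, $[0,N-1]$ and $[0,N]$. They are sums of derivatives of finite measures, of order at most $1$, $N-1$ and $N$ respectively.

The next statement is Henry's theorem on small solutions \cite{H70,H74}. We include a proof which covers all our spaces.

\begin{proposition}\label{p:small}
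If $\vx\in\cM_p$ and $P_\mu\vx=0$ for all $\mu$, then $e^{At}\vx=0$ for $t\ge N$.
\end{proposition}

\begin{proof}
Extend the solution $x$ by zero to $t<-1$. The function $(z-A)^{-1}\vx$ is entire. For $\Re z>\gamma$ its second component is $\theta\mapsto e^{z\theta}\int_\theta^\infty e^{-zt}x(t)dt$. Hence the Laplace transform $\hat x$ extends to an entire function.

The distribution $\Delta(\partial)x$ is supported in $[-1,0]$, so $D(\partial)x=\adj\Delta(\partial)\Delta(\partial)x$ is supported in $[-1,N-1]$. Thus each component of $\hat x$ is an entire quotient of two functions of exponential type, and so has exponential type. It is bounded on the line $\Re z=\omega$ by \eqref{eq:traj}. By the Paley--Wiener theorem $x$ has compact support. By the theorem of supports \cite[Theorem 4.3.3]{Hor}, the right endpoints of the supports of compactly supported scalar distributions add under convolution. Hence $x(t)=0$ for $t>N-1$. So $x_t=0$ for $t\ge N$, and the continuous function $\xi(t)$ also vanishes there.
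\end{proof}

Let $H^2$ be the Hardy space in $\Pi$, that is, the space of functions $f(\zeta)=\int_0^\infty e^{-\zeta t}h(t)dt$ with
$$
\|f\|^2=\|h\|^2_{L^2(0,\infty)}=\frac1{2\pi}\int_\R|f(iy)|^2dy<\infty .
$$
We refer to \cite{Gar} for its properties. The Hille--Phillips calculus \cite{HP} and \eqref{eq:M} give
\begin{equation}\label{eq:HP}
f(G)\vx=\int_0^\infty h(t)e^{-Gt}\vx\,dt,\qquad \|f(G)\|\le M\|f\|/\sqrt2 .
\end{equation}
This operator commutes with every $P_\mu$. Expanding $e^{-Gt}P_\mu$ in powers of $G-\mu$, we get
\begin{equation}\label{eq:jet}
f(G)P_\mu=\sum_{j<k_\mu}\frac{f^{(j)}(\mu)}{j!}(G-\mu)^jP_\mu .
\end{equation}
For other functions analytic in $\Pi$ we take \eqref{eq:jet} as the definition of $f(G)$ on finite sums of root vectors.

Finally, for $\Sigma'\subset\Sigma$ we put
$$
B_{\Sigma'}=\prod_{\mu\in\Sigma'}b_\mu^{k_\mu},\qquad
b_\mu(\zeta)=\frac{1-\zeta/\mu}{1+\zeta/\bar\mu}=1-\frac{2\zeta a_\mu|\mu|^{-2}}{1+\zeta/\bar\mu}.
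$$
By Proposition \ref{p:zeros}(i) this Blaschke product converges to a function meromorphic in $\CC$. It is unimodular on $i\R$ and bounded by $1$ in $\Pi$.

\section{Structure of the optimal control}\label{s:structure}

In this section $p=2$ and $T>N$. The state of the controlled system at the moment $s$ is
$$
e^{As}\vx+\Phi_su,\qquad \Phi_su=\int_0^se^{A(s-t)}\bigl(bu(t),0\bigr)\,dt .
$$
Let $\cC_T$ be the set of states steerable in time $T$. For $\vx\in\cC_T$ the solution $\cU\vx$ of \eqref{eq:opt} is the unique $u$ such that
$$
e^{AT}\vx+\Phi_Tu=0,\qquad u\perp\ker\Phi_T .
$$
So $\cU$ is a closed linear operator, and $\cC_T$ is complete in the norm $\|\vx\|+\|\cU\vx\|$. We do not assume that $\cU$ is bounded in the norm of $\cM_2$. By Proposition \ref{p:small},
\begin{equation}\label{eq:invisible}
P_\mu\vy=0\ \text{for all}\ \mu\quad\Longrightarrow\quad \vy\in\cC_T,\ \ \cU\vy=0 .
\end{equation}
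All controls are extended by zero to $\R$. The first lemma uses a standard device of algebraic control theory, the parametrization of trajectories by the adjugate matrix.

\begin{lemma}\label{l:return}
If $s\ge0$ and $u\in L^2(0,s)$, then $\Phi_su\in\cC_T$ and $\|\cU\Phi_su\|\lesssim e^{\gamma s}\|u\|_{L^2(0,s)}$.
\end{lemma}

\begin{proof}
Define $w$ by $\hat w=\hat u/D$ in $\Re z>\gamma$. By \eqref{eq:Dlow} and the Paley--Wiener theorem, $w$ vanishes for $t<0$ and
$$
\|e^{-\gamma t}w^{(j)}\|_{L^2(\R)}\lesssim\|u\|,\qquad 0\le j\le N .
$$
Fix a smooth function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[T-N,\infty)$. Put
$$
w_s(t)=\chi(t-s)w(t),\qquad \tilde u=D(\partial)w_s,\qquad \tilde x=\adj\Delta(\partial)\,bw_s .
$$
Then $\Delta(\partial)\tilde x=b\tilde u$, and $\tilde x$, $\tilde u$ vanish for $t<0$. So $\tilde x$ is the solution with zero initial state and control $\tilde u$.

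Since $w_s=w$ on $(-\infty,s)$, we have $\tilde u=u$ there, and the state at the moment $s$ is $\Phi_su$. Since $w_s$ vanishes for $t>s+T-N$, the function $\tilde x$ vanishes for $t>s+T-1$, and the state at the moment $s+T$ is zero. Thus $\tilde u(s+\cdot)$ steers $\Phi_su$ to zero in time $T$. Finally, $\|\tilde u\|\lesssim\|w_s\|_{W^{N,2}(\R)}\lesssim e^{\gamma s}\|u\|$.
\end{proof}

\begin{lemma}\label{l:semigroup}
Let $\vx\in\cC_T$ and $u=\cU\vx$. For all $s\ge0$ we have $e^{-Gs}\vx\in\cC_T$ and
$$
\|\cU e^{-Gs}\vx\|\lesssim e^{-s}\|u\|,\qquad
\|\cU e^{-Gs}\vx-u\|\lesssim s\|u\|+\|u(s+\cdot)-u\|_{L^2(\R)} .
$$
\end{lemma}

\begin{proof}
The control $u(s+\cdot)$ steers $e^{As}\vx+\Phi_su$ to zero in time $T$. Let $v=\cU\Phi_su$. Then $u(s+\cdot)-v$ steers $e^{As}\vx$ to zero, and Lemma \ref{l:return} gives the first estimate. Likewise $u(s+\cdot)-u-v$ steers $e^{As}\vx-\vx$ to zero. Since $\|u\|_{L^2(0,s)}=\|u(s+\cdot)-u\|_{L^2(-s,0)}$, we get
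$$
\|\cU(e^{As}\vx-\vx)\|\lesssim e^{\gamma s}\|u(s+\cdot)-u\|_{L^2(\R)} .
$$
It remains to write $\cU e^{-Gs}\vx-u=e^{-\omega s}\cU(e^{As}\vx-\vx)+(e^{-\omega s}-1)u$.
\end{proof}

\begin{corollary}\label{c:calc}
Let $\vx\in\cC_T$ and $f=\hat h\in H^2$. Then $f(G)\vx\in\cC_T$ and
\begin{equation}\label{eq:Uf}
\cU f(G)\vx=\int_0^\infty h(t)\,\cU e^{-Gt}\vx\,dt,\qquad \|\cU f(G)\vx\|\lesssim\|f\|\,\|\cU\vx\| .
\end{equation}
Moreover, all the vectors $(G-\mu)^jP_\mu\vx$ belong to $\cC_T$.
\end{corollary}

\begin{proof}
By Lemma \ref{l:semigroup}, $e^{-Gt}$ is a strongly continuous semigroup in $\cC_T$ with norm $O(e^{-t})$. So the integral \eqref{eq:HP} converges in $\cC_T$, and \eqref{eq:Uf} follows. Now let $Q$ be the principal part of $(\zeta-\mu)^j/B_\Sigma(\zeta)$ at $\mu$, and take $f=B_\Sigma Q\in H^2$. By \eqref{eq:jet}, all Riesz projections annihilate $f(G)\vx-(G-\mu)^jP_\mu\vx$. Apply \eqref{eq:invisible}.
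\end{proof}

\section{Summation method}

\subsection{Statement of the result}

Let $C_r=\{|\zeta|=r,\ \Re\zeta\ge0\}$ and $\beta(r)=\sup_{C_r}|B_\Sigma|^{-1}$. We call a sequence of radii $r_n\ge2$ and positive integers $m_n$ {\em admissible} if
\begin{equation}\label{eq:adm}
\eps_n:=m_n/r_n\to0,\qquad 2^{m_n}\ge r_n^3\,\beta(r_n)^2 .
\end{equation}
Our weights are those of Euler's formula for the exponential:
\begin{equation}\label{eq:S}
W_n(\zeta)=\Bigl(1+\frac\zeta{r_n}\Bigr)^{-m_n},\qquad
S_n\vx=\sum_{|\mu|<r_n}W_n(G)P_\mu\vx .
\end{equation}
The sum is finite, and $W_n\to1$ uniformly on compact sets. For a simple eigenvalue the corresponding term is $W_n(\mu)P_\mu\vx$.

We measure the smoothness of a state by
$$
\Omega(\vx,\eps)=\eps\|\vx\|+\sup_{0\le t\le\eps}\|e^{-Gt}\vx-\vx\| .
$$
It tends to zero with $\eps$ for every $\vx$. By \eqref{eq:M} and the semigroup property,
\begin{equation}\label{eq:Omega}
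\Omega(\vx,t)\le M(1+t/\eps)\,\Omega(\vx,\eps);\qquad
\Omega(\vx,\eps)\le2M\eps\|G\vx\|\quad\text{for }\vx\in\cD_A .
\end{equation}

\begin{theorem}\label{th:sum}
Every system \eqref{eq:sys} has an admissible sequence with
\begin{equation}\label{eq:choice}
n\le r_n\le2n,\qquad m_n=\lceil3C_0\,r_n\sigma(r_n)+5\log r_n\rceil,\qquad n\ge2,
\end{equation}
where $C_0$ is an absolute constant. For every admissible sequence and every $1\le p\le\infty$,
\begin{equation}\label{eq:main}
\|S_n\vx-\vx\|_{\cM_p}\le3M\,\Omega(\vx,\eps_n),\qquad\vx\in\cE_p .
\end{equation}
In particular, $S_n\vx\to\vx$ if and only if $\vx\in\cE_p$. This includes the states $e^{At}\vy$ for all $\vy\in\cM_p$ and $t\ge N$.
\end{theorem}

\begin{remark}
In the cases listed in Proposition \ref{p:zeros}(iii), the choice \eqref{eq:choice} gives $m_n\asymp\log n$ and $\eps_n\asymp(\log n)/n$.
\end{remark}

\subsection{Preliminary estimates}

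The first lemma is a minimum modulus estimate of a classical kind; compare \cite[Lemma 4.2]{BL}.

\begin{lemma}\label{l:min}
There is an absolute constant $C_0$ such that, for each $R\ge2$, the inequality $\log\beta(r)\le C_0\,r\sigma(r)$ holds on a subset of $[R,2R]$ of measure at least $R/2$.
\end{lemma}

\begin{proof}
Let $\zeta\in C_r$ and $s=\Re\zeta$. We have
\begin{equation}\label{eq:factor}
\log\frac1{|b_\mu(\zeta)|}=\log\frac{|\zeta+\bar\mu|}{|\zeta-\mu|}
=\frac12\log\Bigl(1+\frac{4sa_\mu}{|\zeta-\mu|^2}\Bigr)\le\frac{2sa_\mu}{|\zeta-\mu|^2}.
\end{equation}
In particular,
\begin{equation}\label{eq:far}
\log\frac1{|b_\mu(\zeta)|}\le\frac{8ra_\mu}{|\mu|^2}\le\frac{10ra_\mu}{r^2+|\mu|^2}\qquad\text{if }|\mu|\ge2r .
\end{equation}
So for $r\in[R,2R]$ the points with $|\mu|\ge4R$ contribute at most $10r\sigma(r)$ to $\log\beta(r)$.

For the other points we use the inequalities
$$
|\zeta+\bar\mu|\le|\zeta-\mu|+2a_\mu,\qquad 2|\zeta+\bar\mu|^2\ge s^2+(r-|\mu|)^2 .
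$$
If $|\zeta-\mu|\ge a_\mu$, then $|\zeta+\bar\mu|\le3|\zeta-\mu|$. Otherwise $|\zeta+\bar\mu|\le3a_\mu$. In both cases \eqref{eq:factor} gives, for $r\ne|\mu|$,
\begin{equation}\label{eq:near}
\log\frac1{|b_\mu(\zeta)|}\le\frac{36\,sa_\mu}{s^2+(r-|\mu|)^2}+\log^+\frac{3a_\mu}{|r-|\mu||}.
\end{equation}

Let $\nu$ be the measure on $\R$ obtained by placing the mass $k_\mu a_\mu$ at $|\mu|$ for each $|\mu|<4R$. Let $\|\nu\|$ be its total mass and $\nu^*$ its Hardy--Littlewood maximal function. Sum \eqref{eq:near} over $|\mu|<4R$ with multiplicities. The first terms form a Poisson integral, so their sum is at most $36\pi\nu^*(r)$ for all $s$. By the weak type inequality, $\nu^*(r)\le12\|\nu\|/R$ outside a set of measure at most $R/4$. The sum of the second terms has integral $6\|\nu\|$ over $r\in\R$. So it is at most $24\|\nu\|/R$ outside another set of measure at most $R/4$. Finally, $\|\nu\|\le(r^2+16R^2)\sigma(r)\le34Rr\sigma(r)$ for every $r\in[R,2R]$.
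\end{proof}

The second lemma is the main step. It shows that, on the spectrum, the truncated weight coincides with an analytic function close to the untruncated one.

\begin{lemma}\label{l:corr}
Let $\Sigma'\subset\Sigma$, let $r>0$, and suppose that $|B_{\Sigma'}|\ge1/\beta>0$ on $C_r$. Let $W(\zeta)=(1+\zeta/r)^{-m}$ with an integer $m\ge1$. There is $F\in H^2$ such that
\begin{itemize}
\item[(i)] $F-W$ has a zero of order at least $k_\mu$ at each $\mu\in\Sigma'$ with $|\mu|<r$;
\item[(ii)] $F$ has a zero of order at least $k_\mu$ at each other point $\mu\in\Sigma'$;
\item[(iii)] $\|F-W\|\le\sqrt{2r}\,\beta\,2^{-m/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $B=B_{\Sigma'}$ and $g=W/B$. Let $Q$ be the sum of the principal parts of $g$ at its poles in the half-disc $\Pi\cap\{|\zeta|<r\}$. On $i\R$ the function $g-Q$ is square integrable. Decompose it as $g_++g_-$ with $g_+\in H^2$ and $g_-\perp H^2$, and put
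$$
F=B(Q+g_+).
$$
The poles of $Q$ are cancelled by zeros of $B$, so $F\in H^2$, and (ii) holds. We have $F-W=B\,(g_+-(g-Q))$, and the second factor is analytic in the half-disc. This gives (i).

On $i\R$ we have $|F-W|=|g_-|$. The orthogonal complement of $H^2$ consists of the complex conjugates of functions in $H^2$. Hence
$$
\|F-W\|=\sup_f\frac1{2\pi}\Bigl|\int_{i\R}(g-Q)f\,d\zeta\Bigr|,
$$
where it suffices to take rational $f\in H^2$ with $\|f\|=1$. Orient $i\R$ upwards, and let $\Gamma=[-ir,ir]\cup C_r$ be oriented clockwise. Since $Qf=O(\zeta^{-2})$, Cauchy's theorem gives $\int_{i\R}Qf=\int_\Gamma Qf=\int_\Gamma gf$. Therefore
$$
\int_{i\R}(g-Q)f\,d\zeta=\int_{i\R\setminus[-ir,ir]}gf\,d\zeta-\int_{C_r}gf\,d\zeta=:I_1-I_2 .
$$

On $i\R$ we have $|g|=|W|$. By the Cauchy--Schwarz inequality,
$$
\Bigl(\frac{|I_1|}{2\pi}\Bigr)^2\le\frac r\pi\int_1^\infty\frac{dt}{(1+t^2)^m}\le\frac r2\,2^{-m}.
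$$
On $C_r$ we have $|1+\zeta/r|^2\ge2$, so $|g|\le\beta2^{-m/2}$. Also $|f(\zeta)|\le(2\Re\zeta)^{-1/2}$. Since $\cos\theta\ge1-2|\theta|/\pi$ for $|\theta|\le\pi/2$,
$$
\frac{|I_2|}{2\pi}\le\beta\,2^{-m/2}\sqrt{\frac r2}\ \frac1{2\pi}\int_{-\pi/2}^{\pi/2}\frac{d\theta}{\sqrt{\cos\theta}}\le\beta\,2^{-m/2}\sqrt{\frac r2}.
$$
As $\beta\ge1$, these two estimates give (iii).
\end{proof}

\subsection{Proof of Theorem \ref{th:sum}}

{\bf a.} \underline{Choice of the parameters.} By Lemma \ref{l:min} there is $r_n\in[n,2n]$ with $\log\beta(r_n)\le C_0r_n\sigma(r_n)$. With $m_n$ from \eqref{eq:choice}, the second condition in \eqref{eq:adm} holds because $3\log2>2$ and $5\log2>3$. The first one holds because $\sigma(r)\to0$.

\medskip
{\bf b.} \underline{The sum as an average of the semigroup.} Take any admissible sequence. Let $F_n$ be given by Lemma \ref{l:corr} for $\Sigma'=\Sigma$ and $W=W_n$. By \eqref{eq:adm},
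\begin{equation}\label{eq:FW}
\|F_n-W_n\|\le\sqrt2/r_n\le\sqrt2\,\eps_n .
\end{equation}
Properties (i), (ii) and formula \eqref{eq:jet} show that
\begin{equation}\label{eq:same}
\bigl(S_n-F_n(G)\bigr)P_\mu=P_\mu\bigl(S_n-F_n(G)\bigr)=0,\qquad\mu\in\Sigma .
\end{equation}
Both $S_n$ and $F_n(G)$ are bounded operators, so they coincide on $\cE_p$.

\medskip
{\bf c.} \underline{Estimate of the average.} The function $W_n$ is the Laplace transform of
$$
h_n(t)=\frac{r_n^{m_n}t^{m_n-1}e^{-r_nt}}{(m_n-1)!},
$$
which is a probability density on $(0,\infty)$ with mean $\eps_n$. By \eqref{eq:Omega},
$$
\|W_n(G)\vx-\vx\|\le M\,\Omega(\vx,\eps_n)\int_0^\infty h_n(t)\Bigl(1+\frac t{\eps_n}\Bigr)dt=2M\,\Omega(\vx,\eps_n).
$$
By \eqref{eq:HP} and \eqref{eq:FW}, $\|F_n(G)-W_n(G)\|\le M\eps_n$. Hence
\begin{equation}\label{eq:F}
\|F_n(G)\vx-\vx\|\le3M\,\Omega(\vx,\eps_n)\qquad\text{for all }\vx\in\cM_p .
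\end{equation}
Together with step {\bf b} this proves \eqref{eq:main}. Conversely, $S_n\vx\to\vx$ implies $\vx\in\cE_p$, since $S_n\vx\in\cE_p$.

\medskip
{\bf d.} \underline{Arbitrary solutions.} Let $\vy\in\cM_p$ and $t\ge N$. By \eqref{eq:same}, Proposition \ref{p:small} and \eqref{eq:F},
$$
S_ne^{At}\vy=e^{At}S_n\vy=e^{At}F_n(G)\vy\to e^{At}\vy .
$$
This completes the proof. \qed

\begin{remark}
Steps {\bf a}--{\bf c} use only \eqref{eq:M} and the Blaschke condition. So \eqref{eq:main} holds for any strongly continuous semigroup in a Banach space which satisfies \eqref{eq:M}, provided $G$ has compact resolvent and $\sum k_\mu a_\mu|\mu|^{-2}<\infty$.
\end{remark}

\subsection{Reconstruction of the optimal control}

\begin{theorem}\label{th:control}
Let $T>N$, let $\vx\in\cM_2$ be steerable in time $T$, and let $u$ be its optimal control. Then each root vector $(G-\mu)^jP_\mu\vx$ is steerable in time $T$. Denote its optimal control by $u_{\mu,j}$. For every admissible sequence the functions
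$$
u_n=\sum_{|\mu|<r_n}\ \sum_{j<k_\mu}\frac{W_n^{(j)}(\mu)}{j!}\,u_{\mu,j}
$$
converge to $u$ in $L^2(0,T)$. Moreover, with $u$ extended by zero,
\begin{equation}\label{eq:urate}
\|u_n-u\|_{L^2(0,T)}\lesssim\eps_n\|u\|+\sup_{0\le s\le\eps_n}\|u(s+\cdot)-u\|_{L^2(\R)} .
\end{equation}
\end{theorem}

\begin{proof}
The first statement is contained in Corollary \ref{c:calc}. By linearity $u_n=\cU S_n\vx$. By \eqref{eq:same} and \eqref{eq:invisible} this equals $\cU F_n(G)\vx$, whether or not $\vx\in\cE_2$. Now \eqref{eq:Uf} and \eqref{eq:FW} give
$$
\|u_n-u\|\lesssim\eps_n\|u\|+\int_0^\infty h_n(t)\,\|\cU e^{-Gt}\vx-u\|\,dt .
$$
Let $\rho_n$ be the right-hand side of \eqref{eq:urate}; it tends to zero by the continuity of translations in $L^2$. The function $t\mapsto\|u(t+\cdot)-u\|_{L^2(\R)}$ is subadditive. So Lemma \ref{l:semigroup} gives $\|\cU e^{-Gt}\vx-u\|\lesssim(1+t/\eps_n)\rho_n$. Integration against $h_n$ yields \eqref{eq:urate}.
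\end{proof}

\section{The best rate of approximation}

Let $\cE(R)$ be the span of the root vectors with $|\mu|<R$.

\begin{theorem}\label{th:rate}
Let $\Sigma$ be infinite and $R\ge2$.

{\rm(i)} Suppose that either $\kappa=0$ and $1\le p\le\infty$, or $p=2$. There is a function $F_R$ analytic in $\Pi$ such that
$$
\Bigl\|\vx-\sum_{|\mu|<R}F_R(G)P_\mu\vx\Bigr\|_{\cM_p}\lesssim\Omega(\vx,\delta(R)),\qquad\vx\in\cE_p .
$$

{\rm(ii)} For $p=2$ no method of approximation, linear or not, has a better order:
$$
\sup\bigl\{\dist(\vx,\cE(R)):\ \vx\in\cE_2\cap\cD_A,\ \|G\vx\|\le1\bigr\}\asymp\delta(R).
$$
\end{theorem}

For $p=2$ we take for $F_R$ the tail of the Blaschke product. This is a classical way of summing exponential series on a half-line, see \cite{Nik} and \cite{BL}. What we add here is the two-sided estimate. The lower bound is a trace argument of the kind used by Liv\v sic for dissipative operators, see \cite{GK}.

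\begin{proof}
Put $\Sigma'=\{\mu\in\Sigma:|\mu|\ge R\}$ and $B=B_{\Sigma'}$.

\medskip
{\bf a.} \underline{Retarded systems.} Let $r=R/2$. By \eqref{eq:far}, $|B|\ge e^{-4R\delta(R)}$ on $C_r$. Let $m$ be the least positive integer with $2^m\ge r^3e^{8R\delta(R)}$, and let $F_R$ be given by Lemma \ref{l:corr}. It vanishes on $\Sigma'$ with multiplicities, so $F_R(G)=\sum_{|\mu|<R}F_R(G)P_\mu$ on $\cE_p$. Since $\|F_R-W\|\le\sqrt2/r$, the proof of \eqref{eq:F} gives $\|F_R(G)\vx-\vx\|\le3M\Omega(\vx,m/r)$. By Proposition \ref{p:zeros}(ii),
$$
m/r\lesssim\delta(R)+(\log R)/R\lesssim\delta(R).
$$
Now (i) follows from \eqref{eq:Omega}.

\medskip
{\bf b.} \underline{An equivalent norm for $p=2$.} For $\vx\in\cM_2$ put $(J\vx)(t)=e^{-\omega t}x(t-1)$, $t>0$, where $x$ solves the homogeneous system. Relation \eqref{eq:int} on $(0,1)$ gives $|\xi|\lesssim\|x\|_{L^2(-1,1)}$. Together with \eqref{eq:traj} this shows that $\|J\vx\|_{L^2(0,\infty)}\asymp\|\vx\|$. Also
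\begin{equation}\label{eq:shift}
(Je^{-Gs}\vx)(t)=(J\vx)(t+s).
\end{equation}
In particular, for a root vector $\vx=P_\mu\vx$,
\begin{equation}\label{eq:Jroot}
(J\vx)(t)=\sum_{j<k_\mu}\frac{(-t)^j}{j!}e^{-\mu t}\,\bigl(J(G-\mu)^j\vx\bigr)(0).
\end{equation}

Let $f$ be bounded and analytic in $\Pi$. Consider the operator in $L^2(0,\infty)$ which multiplies the Laplace transform by $f$. Let $V_f$ be its transpose with respect to the bilinear form $\int y_1y_2\,dt$, applied componentwise to vector functions. Then
$$
\|V_f\|\le\sup_\Pi|f|,\qquad V_fe^{-\zeta t}=f(\zeta)e^{-\zeta t},\quad\zeta\in\Pi .
$$
Differentiating the last identity in $\zeta$ and using \eqref{eq:jet} and \eqref{eq:Jroot}, we obtain
\begin{equation}\label{eq:Hinf}
Jf(G)\vx=V_fJ\vx,\qquad \|f(G)\vx\|\lesssim\sup_\Pi|f|\,\|\vx\|
\end{equation}
for all finite sums $\vx$ of root vectors.

\medskip
{\bf c.} \underline{The upper bound for $p=2$.} Take $F_R=B$ and $S=\sum_{|\mu|<R}B(G)P_\mu$. For $\zeta\in\Pi$ with $|\zeta|\le R/2$,
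$$
|1-B(\zeta)|\le\sum_{\mu\in\Sigma'}k_\mu|1-b_\mu(\zeta)|\le4|\zeta|\delta(R).
$$
For the other $\zeta\in\Pi$ we have $|1-B(\zeta)|\le2\le4|\zeta|/R$. By \eqref{eq:tail}, $|1-B(\zeta)|\lesssim\delta(R)|\zeta|$ in all of $\Pi$. Apply \eqref{eq:Hinf} to $B$ and to $(1-B)/\zeta$. By density,
$$
\|S\vy\|\lesssim\|\vy\|,\qquad\|(I-S)G^{-1}\vy\|\lesssim\delta(R)\|\vy\|,\qquad\vy\in\cE_2 .
$$
Given $\vx\in\cE_2$, put $\eps=\delta(R)$ and $\vy=\eps^{-1}(\vx-e^{-G\eps}\vx)\in\cE_2$. Then $G^{-1}\vy=\eps^{-1}\int_0^\eps e^{-Gt}\vx\,dt$. Both $\|\vx-G^{-1}\vy\|$ and $\eps\|\vy\|$ are at most $\Omega(\vx,\eps)$. This proves (i). The upper bound in (ii) follows from \eqref{eq:Omega}.

\medskip
{\bf d.} \underline{The lower bound.} Equip $\cE_2$ with the inner product induced by $J$. Let $\vy\in\cE_2$ and $Y=JG^{-1}\vy$. By \eqref{eq:shift}, $Y(t)=\int_t^\infty(J\vy)(s)ds$. Put $\Lambda\vy=Y(0)\in\CC^N$. Then
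\begin{equation}\label{eq:diss}
\Re\langle G^{-1}\vy,\vy\rangle=-\Re\int_0^\infty\bigl(Y(t),Y'(t)\bigr)_{\CC^N}dt=\frac12|\Lambda\vy|^2 .
\end{equation}
In particular, $\Lambda$ is bounded.

Choose a Jordan basis in each root subspace. List these vectors in the order of nondecreasing $|\mu|$, so that each initial segment spans an invariant subspace, and orthonormalize them. We get an orthonormal basis $\{\ve_j\}$ of $\cE_2$ in which $G^{-1}$ is triangular. The diagonal entries are $1/\mu_j$, each $\mu$ being repeated $k_\mu$ times. The vectors with $|\mu_j|\ge R$ form a basis of $H=\cE_2\ominus\cE(R)$. By \eqref{eq:diss},
$$
\sum_{|\mu_j|\ge R}|\Lambda\ve_j|^2=2\sum_{|\mu_j|\ge R}\Re\frac1{\mu_j}=2\delta(R).
$$
The left-hand side is the squared Hilbert--Schmidt norm of $\Lambda|_H$, an operator of rank at most $N$. So there is a unit vector $\vy\in H$ with $|\Lambda\vy|^2\ge2\delta(R)/N$. For $\vx=G^{-1}\vy\in\cE_2\cap\cD_A$ we have $\|G\vx\|=1$ and
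$$
\dist(\vx,\cE(R))\ge|\langle\vx,\vy\rangle|\ge\delta(R)/N .
$$
Returning to the original norm changes only the constant.
\end{proof}

We have not proved the lower bound for $p\ne2$.

\section{Model cases}\label{s:model}

{\bf a.} We begin with a restriction which any bounded analytic weight must satisfy.

\begin{proposition}\label{p:nec}
Let $N=1$ and $p=2$. Suppose that $\Sigma$ is infinite and $a_\mu\ge\psi(|\mu|)$, where $\psi$ is positive and nondecreasing. Let $W$ be analytic in $\Pi$ with $|W|\le1$, and let $S$ be the restriction of $\sum_{|\mu|<r}W(G)P_\mu$ to $\cE_2$. Then
$$
|W(r)|\lesssim(1+\|S\|)\,e^{-c\psi(r/2)},\qquad r\ge r_0,
$$
where $c>0$ and $r_0$ do not depend on $W$ and $r$.
\end{proposition}

\begin{proof}
By \eqref{eq:Jroot} and a count of dimensions, $J$ maps the root subspace at $\mu$ onto the span of $t^je^{-\mu t}$, $j<k_\mu$. Let $y(t)=\sqrt{2r}\,e^{-rt}$. By the classical M\"untz--Sz\'asz formula, the distance in $L^2(0,\infty)$ from $y$ to the span of these functions over a finite set $\Sigma'$ is $|B_{\Sigma'}(r)|$. For $|\mu|\le2r$,
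$$
|b_\mu(r)|^2=1-\frac{4ra_\mu}{|r+\bar\mu|^2}\le e^{-4a_\mu/(9r)} .
$$
By Proposition \ref{p:zeros}(ii), for large $r$ each of the sets $r/2\le|\mu|<r$ and $r\le|\mu|<2r$ contains $\gtrsim r$ eigenvalues, counted with multiplicities. So there are sums $\vx_1$ and $\vx_2$ of root vectors from the first and the second set such that $\|J\vx_i-y\|\le\rho:=e^{-c\psi(r/2)}$. By \eqref{eq:Hinf}, $JS(\vx_1-\vx_2)=V_WJ\vx_1$. Since $V_Wy=W(r)y$, the norm of this function is at least $|W(r)|-\rho$. On the other hand, it is $\lesssim\|S\|\rho$.
\end{proof}

\medskip
{\bf b.} {\em Equation \eqref{eq:BaL}.} Here $N=1$, $\kappa=0$ and $\eta(\{-1\})=1$. The function $D$ has exponential type $1$, so the root vectors are complete in $\cM_\infty$ and hence in every $\cM_p$. Proposition \ref{p:zeros} gives
$$
\delta(r)\asymp\sigma(r)\asymp(\log r)/r .
$$
With the choice \eqref{eq:choice}, the sum $S_n\vx$ has $O(n)$ terms and
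$$
\|S_n\vx-\vx\|_{\cM_p}\lesssim\Omega\Bigl(\vx,\frac{\log n}n\Bigr),\qquad\vx\in\cM_p,\quad1\le p\le\infty .
$$
In particular, the expansion of every continuous initial function is uniformly summable on $[-1,0]$. By Theorem \ref{th:rate}(ii), the order $(\log n)/n$ on $\cD_A$ is the best possible in $\cM_2$. Theorem \ref{th:control} applies for all $T>1$, which is the range considered in \cite{BaL}.

The order $m_n\asymp\log r_n$ cannot be lowered either. If $r_n\to\infty$ and the sums \eqref{eq:S} converge for all $\vx\in\cM_2$, then $\sup\|S_n\|<\infty$. Since $W_n(r_n)=2^{-m_n}$, Propositions \ref{p:nec} and \ref{p:zeros}(ii) force $m_n\gtrsim\log r_n$ for large $n$.

\medskip
{\bf c.} {\em Smooth kernels.} Let $\alpha_j>0$ and $\sum_{j=1}^\infty\alpha_j=1$. Take $N=1$, $\kappa=0$, and let $\eta$ be the convolution of the uniform probability distributions on the intervals $[-\alpha_j,0]$. It has a $C^\infty$ density with support $[-1,0]$, and
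$$
D(z)=z-\prod_j\frac{1-e^{-\alpha_jz}}{\alpha_jz}.
$$
This function has exponential type $1$, so the root vectors are complete.

At $z=\omega-\mu$ the modulus of the $j$th factor is at most $e^{\alpha_ja_\mu}\min(1,2/(\alpha_j|z|))$. If $|\mu|\ge2\omega$, then $|z|\ge|\mu|/2\ge1$. Since $4e<11$, the equation $D(z)=0$ gives
$$
a_\mu\ge\#\{j:\ \alpha_j|\mu|\ge11\}.
$$
By \eqref{eq:tail}, for $R\ge2\omega$,
$$
\delta(R)\ge\sum_j\ \sum_{|\mu|\ge\max(R,11/\alpha_j)}\frac{k_\mu}{|\mu|^2}\gtrsim\sum_j\min\Bigl(\alpha_j,\frac1R\Bigr).
$$
Given any $R_i\to\infty$, build $(\alpha_j)$ from finite blocks, the $i$th of which consists of numbers not exceeding $1/R_i$ with sum $2^{-i}$. Then $\delta(R)\gtrsim2^{-i}$ for $2\omega\le R\le R_i$. So the best rate of approximation in $\cM_2$ can be arbitrarily slow.

Now take $\alpha_j=1/(j(j+1))$. Then $a_\mu\gtrsim|\mu|^{1/2}$. By Proposition \ref{p:nec}, analytic weights which are bounded by $1$ and truncated at $r$ can give uniformly bounded sums only if $|W(r)|=O(e^{-c\sqrt r})$. The weights of \cite{BaL} are truncated at a radius $R_n$ and satisfy $e^{-\pi l_n}\le|W|\le1$ in their half-plane, where $l_n=o(\sqrt{R_n})$. When they are placed in the half-plane $\Pi$ containing the spectrum, the corresponding operators are therefore not uniformly bounded. For this equation those sums diverge at some $\vx\in\cM_2$, while Theorem \ref{th:sum} applies to every $\vx$.

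\medskip
{\bf d.} {\em The bound on the control time.} Let $N\ge2$, $1<T<N$, and consider the system with scalar components
$$
\dot y_i(t)=y_{i+1}(t-1)+u_i(t),\quad i<N;\qquad \dot y_N(t)=u_N(t).
$$
Every state is steerable in time $T$: take a piecewise linear trajectory which starts at $\xi$ and vanishes for $t\ge T-1$, and find $u$ from the equations.

The functions
$$
y_{N-j}(t)=\begin{cases}(t-j)^j/j!,&-1\le t<j,\\0,&t\ge j,\end{cases}\qquad j=0,\dots,N-1,
$$
solve the homogeneous system. Their initial state $\vx$ satisfies $e^{AN}\vx=0$. Since $e^{AN}$ is invertible on each root subspace, $P_\mu\vx=0$ for all $\mu$. But $e^{AT}\vx\ne0$, so the optimal control of $\vx$ is not zero. No summation of the series \eqref{eq:series} can recover it. Hence the bound $N$ in the condition $T>N$ of Theorem \ref{th:control} cannot be replaced by a smaller number.

\begin{thebibliography}{99}

\bibitem{BM} H. T. Banks, A. Manitius, Projection series for retarded functional differential equations with applications to optimal control problems, J. Differential Equations 18 (1975), 296--332.

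\bibitem{Ba} P. Barkhayev, Minimum energy exact null-controllability problem for linear time-delay equations, arXiv:2004.10149.

\bibitem{BaL} P. Barkhayev, Yu. Lyubarskii, Summation method in optimal control problem with delay, arXiv:2112.13437.

\bibitem{BL} Yu. Belov, Yu. Lyubarskii, On summation of nonharmonic Fourier series, Constr. Approx. 43 (2016), 291--309.

\bibitem{BHS} J. A. Burns, T. L. Herdman, H. W. Stech, Linear functional differential equations as semigroups on product spaces, SIAM J. Math. Anal. 14 (1983), 98--116.

\bibitem{Gar} J. B. Garnett, Bounded analytic functions, Academic Press, New York, 1981.

\bibitem{GK} I. C. Gohberg, M. G. Krein, Introduction to the theory of linear nonselfadjoint operators, Amer. Math. Soc., Providence, RI, 1969.

\bibitem{HVL} J. K. Hale, S. M. Verduyn Lunel, Introduction to functional differential equations, Springer, New York, 1993.

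\bibitem{H70} D. Henry, Small solutions of linear autonomous functional differential equations, J. Differential Equations 8 (1970), 494--501.

\bibitem{H74} D. Henry, Linear autonomous neutral functional differential equations, J. Differential Equations 15 (1974), 106--128.

\bibitem{HP} E. Hille, R. S. Phillips, Functional analysis and semi-groups, Amer. Math. Soc., Providence, RI, 1957.

\bibitem{Hor} L. H\"ormander, The analysis of linear partial differential operators I, Springer, Berlin, 1983.

\bibitem{KVL} M. A. Kaashoek, S. M. Verduyn Lunel, Characteristic matrices and spectral properties of evolutionary systems, Trans. Amer. Math. Soc. 334 (1992), 479--517.

\bibitem{Levin} B. Ya. Levin, Lectures on entire functions, Amer. Math. Soc., Providence, RI, 1996.

\bibitem{Nik} N. K. Nikolski, Treatise on the shift operator, Springer, Berlin, 1986.

\bibitem{VL86} S. M. Verduyn Lunel, A sharp version of Henry's theorem on small solutions, J. Differential Equations 62 (1986), 266--274.

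\bibitem{VL95} S. M. Verduyn Lunel, Series expansions for functional differential equations, Integral Equations Operator Theory 22 (1995), 93--123.

\end{thebibliography}
\end{document}
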